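# Checking the linearity condition in dimension reduction: statistical and computational limits

Claude

*Autonomous unpublished manuscript*

## Summary

Inverse regression relies on a linearity condition that involves the unknown subspace and is commonly regarded as impossible to check. We study the cost of checking it instead of assuming it. Consider $n$ observations, $p\le n$ covariates with exponential tails, a bounded transformed response, a fixed structural dimension $d$ and a link of Hölder smoothness $s$. We construct a confidence ball for the subspace that is valid whether or not linearity holds. For spherical covariates with bounded projection densities and a nonvanishing inverse regression signal, its radius is $(p/n)^{1/2}+(p/n^2)^{s/d}$ up to logarithms. No valid ball improves on this by a power of $n$, even for normal covariates, if $d\le 8$, or $s<1$, or $p\le n^{8s/(4s+d)}$.

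Computation has a separate threshold. When $s>1$ and $p$ is at most a small power of $n$, the same radius is attained for normal covariates in polynomial time. When $s<1$ and $p$ grows as a power of $n$, a standard lattice hardness assumption implies that no valid polynomial-time ball shrinks at any polynomial rate, even for normal covariates and an analytic link.

*Some key words:* Computational lower bound; Dimension reduction; Honest confidence region; Inverse regression; Linearity condition; Minimax rate.

## 1. Introduction

Let $X$ be a standardized $p$-dimensional covariate vector, and suppose that a response depends on $X$ through $\beta^{\mathrm T}X$, where $\beta$ has $d$ orthonormal columns. The linearity condition states that $E(X\mid\beta^{\mathrm T}X)=\beta\beta^{\mathrm T}X$. It allows sliced inverse regression (Li, 1991) to recover the span of $\beta$ from a single matrix decomposition, at the optimal rate $(p/n)^{1/2}$ (Lin et al., 2021). It holds for every $\beta$ when $X$ is spherical (Eaton, 1986) and, under mild conditions, approximately for most $\beta$ when $p$ is large (Hall & Li, 1993). Whether it holds at the true $\beta$ is harder to say, because $\beta$ is unknown (Portier & Delyon, 2011).

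This difficulty led Li & Dong (2009) and Ma & Zhu (2012) to develop methods that avoid the condition. Ma & Zhu (2013) then asked what is lost by ignoring it when it is true. For fixed $p$, and under smoothness conditions on $E(X\mid\beta^{\mathrm T}X)$ and the density of $\beta^{\mathrm T}X$, they found that the asymptotic variance decreases; see also Ma et al. (2020). They regarded the condition as uncheckable, and its remaining benefit as a modest computational convenience.

Their smoothness conditions are again assumptions about $X$ along the unknown subspace. We therefore ask their question for an analyst who assumes nothing about $X$ beyond a tail bound, and who must report an error bound together with the estimate. If linearity happens to hold, how small can this bound be, and can it be computed?

We illustrate the answers with one model. Suppose that $X$ is standard normal, $p\approx n^c$ for a small $c>0$, and
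$$
\mathrm{pr}(Y=\pm1\mid X)=1/2\pm\sin(\beta^{\mathrm T}X)/4 .
$$
An analyst who assumes linearity can report a bound of order $(p/n)^{1/2}$. Consider instead one who assumes a link of Hölder smoothness $s$, and ignore logarithms. With $s=2$, the same bound can be reported in polynomial time. With $s=1/2$, it can be reported after an exhaustive search, but under the lattice assumption no polynomial-time method can report $n^{-\varepsilon}$ for any $\varepsilon>0$. With $s=1/8$, the best bound is about $p^{1/8}n^{-1/4}$, however much computation is used. The data have the same distribution in all these cases. The differences measure the value of the assumption itself.

Existing guarantees impose conditions on the design. Dalalyan et al. (2008) obtained nearly root-$n$ estimation for fixed $p$, $d\le4$ and regular designs, and Xu et al. (2026) constructed exact confidence sets for a single index under normal covariates. In related problems, Shah & Peters (2020) showed that conditional independence cannot be tested without restrictions, and Liu et al. (2020) gave tests that can reveal the bias of a doubly robust estimator but cannot certify that it is small.

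Several of our tools come from elsewhere. Requiring validity for every design and success at a favourable one is the viewpoint of testable learning (Rubinfeld & Vasilyan, 2023). That literature also uses moment checks (Gollakota et al., 2023) and checks along an estimated direction (Diakonikolas et al., 2023). For a known projection, multiscale tests and the exponent $2s/d$ are familiar from testing in weak metrics (Do Ba et al., 2011; Tang & Yang, 2023). Our absolute-value statistic adapts that of Diakonikolas et al. (2021). The lower bounds use correlated perturbations of two nuisance functions, as in Robins et al. (2009), and the hard problem of Bruna et al. (2021), which Song et al. (2021) applied to periodic links. To our knowledge, the rate in $(n,p)$, the lower bound for all confidence balls and the computational threshold at $s=1$ are new.

## 2. Some preliminaries

We write $Y$ for a transformed response with values in the unit ball of $\mathbb R^k$, where $k\ge d$. In sliced inverse regression it is the vector of slice indicators. We observe $n$ independent copies of $(X,Y)$, where $d<p\le n$ and
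$$
E(Y\mid X)=f(\beta^{\mathrm T}X),\qquad \beta^{\mathrm T}\beta=I_d. \tag{1}
$$
Model (1) holds when $\beta$ spans the central subspace of the original response. For a $p\times d$ matrix $b$ with orthonormal columns, put $Q_b=I_p-bb^{\mathrm T}$. We measure error by
$$
\mathrm{dist}(b,\beta)=\|bb^{\mathrm T}-\beta\beta^{\mathrm T}\|=\|Q_b\beta\|\le1,
$$
where $\|\cdot\|$ is the Euclidean or operator norm. Let $\Lambda=E(XY^{\mathrm T})$, and let $\sigma_d(\Lambda)$ be its $d$th singular value.

We use three classes, specified by Conditions A1 and A2 in the Appendix. The class $\mathcal P$ contains all instances of (1) in which $f$ has Hölder norm $\|f\|_s\le L$, with $s>0$, and $X$ has exponential tails. The covariates need not be standardized or have a density. In the subclass $\mathcal S$, the vector $X$ is spherical, its $d$-dimensional projections have densities bounded by $L$, and $\sigma_d(\Lambda)\ge1/L$. In the further subclass $\mathcal N$, it is standard normal. Throughout, $s,d,k,L$ and $\alpha\in(0,1/3)$ are fixed, and constants may depend on them.

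A confidence ball is a possibly randomized pair $(\hat\beta,\hat r)$. It is *honest* if, for all large $n$,
$$
\inf_{\mathcal P}\mathrm{pr}\{\mathrm{dist}(\hat\beta,\beta)\le\hat r\}\ge1-\alpha .
$$
It *attains radius* $r_n$ on a subclass if, for all large $n$, $\mathrm{pr}(\hat r\le r_n)\ge1-\alpha$ throughout that subclass. Radii are truncated at one.

The departure from linearity that matters for inverse regression is
$$
\Delta(b)=\sup_{\|\phi\|_s\le1}\|E\{Q_bX\,\phi(b^{\mathrm T}X)\}\|,
$$
which vanishes exactly when $E(X\mid b^{\mathrm T}X)=bb^{\mathrm T}X$. Let $\hat\Lambda$ be the sample version of $\Lambda$, let $\hat\beta$ contain its $d$ leading left singular vectors, and put $\hat\sigma=\sigma_d(\hat\Lambda)$. Then
$$
\hat\sigma\,\mathrm{dist}(\hat\beta,\beta)\le\|Q_\beta\hat\Lambda\|\le\|\hat\Lambda-\Lambda\|+k^{1/2}L\,\Delta(\beta),\qquad E\|\hat\Lambda-\Lambda\|^2\le Cp/n. \tag{2}
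$$
Assuming linearity sets $\Delta(\beta)$ to zero. Our task is to bound it from the data. We write $\ell=\log n$ and
$$
\rho=(p/n)^{1/2}+(p/n^2)^{s/d}.
$$

## 3. The statistical cost of checking linearity

We first construct a test that uses only the covariates and examines all subspaces at once. Let $R=\lceil\ell^2\rceil$, and let $J$ be the largest integer with $2^{Jd}\le n^2/p$. At level $j=0,\ldots,J$, divide $[-R,R)^d$ into cubes of side $2^{-j}$. For a cube $I$ with lower corner $u_I$ and a multi-index $\nu$ with $|\nu|<s$, define
$$
\chi_{I\nu}(u)=1(u\in I)\{2^j(u-u_I)\}^\nu .
$$
Take a net, of mesh $n^{-1/\min(s,1)}$ in operator norm, of the $p\times(d+1)$ matrices $(b,e)$ with orthonormal columns. By a volume argument it can be chosen with at most $\exp(Cp\ell)$ elements.

Fix $(b,e)$ in the net, together with $j$ and $\nu$. To each observation with $b^{\mathrm T}X_i$ in a level-$j$ cube $I$, independently attach a random sign whose conditional mean is
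$$
R^{-1}e^{\mathrm T}X_i\,1(|e^{\mathrm T}X_i|\le R)\,\chi_{I\nu}(b^{\mathrm T}X_i).
$$
Let $N_I$ be the number of observations in $I$ and $S_I$ the sum of their signs. Let $w(N)$ be the mean absolute value of a sum of $N$ independent fair signs. Put
$$
Z=\sum_I\{|S_I|-w(N_I)\},\qquad N^*=\sum_IN_I1(N_I\ge2),\qquad M_j=\ell^2\min(n,n^22^{-jd}).
$$
The test accepts if, for every $(b,e)$, $j$ and $\nu$,
$$
N^*\le M_j,\qquad Z\le(2p\ell^2M_j)^{1/2}. \tag{3}
$$
We use absolute values because some choices of $b$ place about $p$ observations in a single cube, even for normal data. Such a cube would dominate a sum of squares.

**Theorem 1.** *There is a constant $\kappa>0$ such that the following hold for all large $n$ and all $d<p\le n$.*

*(i) If $X$ is spherical and its $d$-dimensional projections have densities bounded by $L$, then test (3) accepts with probability at least $1-1/n$.*

*(ii) If $X$ satisfies the tail bound in Condition A1 and the test accepts with probability greater than $\alpha$, then $\sup_b\Delta(b)\le\rho\ell^\kappa$.*

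*(iii) Let $\hat r=\rho\ell^{\kappa+1}/\hat\sigma$ when the test accepts, and $\hat r=1$ otherwise. Then $(\hat\beta,\hat r)$ is honest and attains radius $\rho\ell^{\kappa+2}$ on $\mathcal S$.*

The first term of $\rho$ dominates when $s\ge d/4$. For $s<d/4$ it dominates when $p\ge n^{(d-4s)/(d-2s)}$. In these cases linearity can be checked, up to logarithms, to the full accuracy that inverse regression needs.

One might hope to remove the second term by using the responses or a different estimator. Theorem 2 limits all such attempts. Define $\rho_*=\rho$ for $s<1$, and
$$
\rho_*=(p/n)^{1/2}+\min\{(p/n^2)^{s/d},\ n^{-2s/(4s+d)}\}\qquad(s\ge1).
$$

**Theorem 2.** *Let $L\ge L_0(s,d)$, a sufficiently large constant. For every $\varepsilon>0$ and every sequence $d<p\le n$, no honest ball attains radius $n^{-\varepsilon}\rho_*$ on $\mathcal N$. This remains true if coverage is required only when $Y$ is independent of $X$ given $\beta^{\mathrm T}X$ and the density of $X$ is within a factor of two of the standard normal density.*

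*Remark 1.* We have $\rho_*=\rho$ if $s<1$ or $p\le n^{8s/(4s+d)}$. If $d\le8s$ and $p>n^{8s/(4s+d)}$, then $p\ge n^{2/3}$, so
$$
(p/n^2)^{s/d}\le(p/n^2)^{1/8}\le(p/n)^{1/2}
$$
and $\rho\le2\rho_*$. In particular, Theorems 1 and 2 give the optimal exponent for all $s$ and $p$ whenever $d\le8$.

## 4. The computational cost of checking linearity

Test (3) visits exponentially many subspaces. When the gradient of the link is Hölder continuous, it suffices to combine an accurate check at one subspace with a crude check of all the others.

Split the sample into three parts of size $\lfloor n/3\rfloor$, and compute $\hat\Lambda$, $\hat\beta$ and $\hat\sigma$ from the first. Let $q$ be the fixed integer in Lemma A4. The crude check passes if $\hat\sigma\ge1/(2L)$ and, in the first part, every mixed sample moment of $X$ of degree at most $q$ is within $1/(2qp^q)$ of its standard normal value.

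For the accurate check, let $\zeta_j(X)$ stack the vectors
$$
\chi_{I\nu}(\hat\beta^{\mathrm T}X)\,Q_{\hat\beta}X\,1(\|X\|\le Rp^{1/2})
$$
over all level-$j$ cubes $I$ and all $\nu$. Let $G_{j1}$ and $G_{j2}$ be the averages of $\zeta_j(X_i)^{\mathrm T}\zeta_j(X_{i'})$ and of its square, over $i$ in the second part and $i'$ in the third. Define
$$
\hat\Delta=\sum_{j=0}^J2^{j(d/2-s)}\bigl(|G_{j1}|+G_{j2}^{1/2}/n+p/n^2\bigr)^{1/2}+2^{-Js}.
$$
If the crude check fails, set $\hat r=1$. Otherwise set
$$
\hat r=\ell^\kappa\{\|Q_{\hat\beta}\hat\Lambda\|+(p/n)^{1/2}+\hat\Delta\}. \tag{4}
$$

**Theorem 3.** *Let $s>1$. There are positive constants $c_0,\kappa,\kappa'$ such that, for $d<p\le n^{c_0}$, the ball (4) is honest, is computable in polynomial time, and attains radius $\rho\ell^{\kappa'}$ on $\mathcal N$.*

For $s<1$ the situation changes. Condition A3 in the Appendix says that a noisy periodic function of a hidden normal projection cannot be detected in polynomial time. By Bruna et al. (2021), its failure would give a polynomial-time quantum algorithm for worst-case lattice problems believed to be intractable.

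**Theorem 4.** *Let $0<s<1$ and $L\ge L_0(s,d)$, and let $p=\lfloor n^c\rfloor$ for any rational $c\in(0,1)$. Under Condition A3, there is no $\varepsilon>0$ for which an honest ball computable in polynomial time attains radius $n^{-\varepsilon}$ on $\mathcal N$. This remains true if coverage is required only for the laws described in Theorem 2, and the radius is required only at one law in $\mathcal N$, which has an analytic link.*

For $d\le3$ and $d/4\le s<1$, Theorems 1 and 4 apply together. Dropping the linearity assumption then costs only logarithms in the best possible radius, but under Condition A3 it costs the entire polynomial rate for feasible procedures.

The threshold has a simple explanation. To conceal a tilt of size $\delta$ in the index, we add to the link an oscillation of amplitude about $\delta$. Smoothness permits a frequency of about $\delta^{-1/s}$. Along the direction of the tilt, the frequency is therefore about $\delta^{1-1/s}$. As $\delta\to0$ this diverges exactly when $s<1$, and a high frequency in an unknown direction is hard to detect.

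## 5. Discussion

Ma & Zhu (2013) showed that inserting the linearity condition into an estimating equation can increase the variance. Our results concern a different use of the condition, namely to justify the reported error. For spherical covariates and $s\ge d/4$, that justification can come from the data at a logarithmic cost. For $s<d/4$ and small $p$, the assumption supplies information that the sample cannot. For $s<1$ it can replace an intractable computation, so its computational benefit goes well beyond avoiding a smoothing step.

Several questions remain. We have not settled computation at $s=1$, or for $s>1$ with $p>n^{c_0}$. The constant $c_0$ comes from a compactness argument and depends on $L$. The statistical bounds can differ when $s\ge1$, $d>8s$ and $p>n^{8s/(4s+d)}$. Our radius guarantees take the standardization of $X$ as given and require a first-order inverse regression signal, so the constant variance condition is not treated. Finally, the procedures are designed to establish rates, and their logarithmic factors would need calibration before practical use.

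## Appendix

### *List of regularity conditions*

Let $s_0=\lceil s\rceil-1$. The norm $\|\phi\|_s$ is the largest of the supremum norms on $\mathbb R^d$ of the partial derivatives of order at most $s_0$, and the Hölder constants with exponent $s-s_0$ of those of order $s_0$. For vector functions we take the maximum over coordinates.

*Condition A1.* Model (1) holds with $\|Y\|\le1$ and $\|f\|_s\le L$, and $E\exp(|e^{\mathrm T}X|/L)\le2$ for every unit vector $e$. This defines $\mathcal P$.

*Condition A2.* The law of $X$ is invariant under orthogonal maps, its first $d$ coordinates have a joint density bounded by $L$, and $\sigma_d(\Lambda)\ge1/L$. Together with Condition A1, this defines $\mathcal S$.

*Condition A3.* Let $x\sim N(0,I_m)$. No randomized polynomial-time algorithm, given polynomially many independent pairs $(x,z)$, distinguishes the following cases with advantage bounded away from zero as $m\to\infty$. In the null case, $z$ is uniform on $[0,2\pi)$ and independent of $x$. In the planted case,
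$$
z=m\,e^{\mathrm T}x+m^{-3}\eta\pmod{2\pi},
$$
where $\eta$ is an independent standard normal variable and $e$ is a uniform unit vector common to all pairs.

This is the continuous learning with errors problem. Bruna et al. (2021) give a quantum reduction to it from approximating, within a polynomial factor, the length of the shortest vector in an arbitrary lattice. In our scaling their result applies to frequencies at least $2(2\pi m)^{1/2}$, noise levels below $(2\pi)^{1/2}$ and polynomially bounded frequency-to-noise ratios. As usual, real numbers are handled to polynomially many digits.

### *Technical details*

We write $x\prec y$ if $x\le\ell^Cy$ for a constant $C$ and all large $n$. A quantity is *negligible* if it is uniformly $O(n^{-t})$ for every $t$. Under Condition A1, the truncations involving $R$ have negligible effects on the expectations below. The constants $c,C>0$ may change from line to line.

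**Lemma A1.** *Under the tail bound in Condition A1, for $\|\phi\|_s\le1$ and a unit vector $e$,*
$$
|E\{e^{\mathrm T}X\phi(b^{\mathrm T}X)\}|\le C\sum_{j=0}^J2^{-js}\sum_{I,\nu}|E\{e^{\mathrm T}X\chi_{I\nu}(b^{\mathrm T}X)\}|+C2^{-Js}, \tag{A1}
$$
*where $I$ ranges over the level-$j$ cubes. Moreover,*
$$
\sum_{j=0}^J2^{-js}\{(p2^{jd})^{1/4}n^{-1/2}+(p/n)^{1/2}\}+2^{-Js}\prec\rho. \tag{A2}
$$

*Proof of Lemma A1.* On each level-$j$ cube $I$, let $\phi_j$ be the Taylor polynomial of $\phi$ of degree $s_0$ at $u_I$. Put $\phi_{-1}=0$. Then $|\phi-\phi_j|\le C2^{-js}$ on $[-R,R)^d$. On $I$, the polynomial $\phi_j-\phi_{j-1}$ is bounded by $C2^{-js}$, and hence so are its coefficients in the basis $\chi_{I\nu}$. Summing over $j$ gives (A1), since the contribution from outside $[-R,R)^d$ is negligible.

Each of the two sequences summed in (A2) is geometric, so it is bounded by its values at $j=0$ and $j=J$. These are $O(\rho)$, and $J=O(\ell)$. □

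**Lemma A2.** *Let $N$ be binomial with $n\ge2$ trials and mean $\lambda$. Given $N$, let $S$ be a sum of $N$ independent signs of mean $t$. Then $z=E\{|S|-w(N)\}$ is nonnegative and*
$$
\lambda|t|\le C(z^{1/2}+\lambda^{1/4}z^{1/2}+z).
$$

*Proof of Lemma A2.* Write $S_r$ for a sum of $r$ such signs. For any function $F$,
$$
\frac{\mathrm d}{\mathrm dt}EF(S_r)=\frac r2E\{F(S_{r-1}+1)-F(S_{r-1}-1)\}.
$$
The even function $g_r(t)=E|S_r|-w(r)$ vanishes at zero, and vanishes identically for $r\le1$. For $r\ge2$, applying the identity twice gives
$$
g_r''(t)\ge r(r-1)\,\mathrm{pr}(|S_{r-2}|\le1)/2 .
$$
By Stirling's formula this is at least $cr^{3/2}$ when $|t|\le r^{-1/2}$. Convexity yields $g_r(t)\ge c\min(r^{3/2}t^2,r|t|)$ for all $|t|\le1$. Since $\mathrm{pr}\{N\ge\max(2,\lambda/2)\}\ge c\min(1,\lambda^2)$, we obtain
$$
z\ge c\min(\lambda^2t^2,\lambda^{3/2}t^2,\lambda|t|),
$$
which implies the claim. □

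*Proof of Theorem 1.* For (i), fix $(b,e,j,\nu)$. By sphericity, the signs are independent and fair given all the $b^{\mathrm T}X_i$. The variable $Z$ then has conditional mean zero. It depends on only $N^*$ signs, each of which can change it by at most two. The bounded differences inequality gives
$$
\mathrm{pr}\{N^*\le M_j,\ Z>(2p\ell^2M_j)^{1/2}\}\le\exp(-p\ell^2).
$$
If $2^{jd}\le n$, then $N^*\le M_j$ always. Otherwise, note that $N^*$ is at most twice the number of observations entering an already occupied cube. That number is stochastically bounded by a binomial variable with mean at most $Ln^22^{-jd}=LM_j/\ell^2$. As $M_j\ge p\ell^2$, Chernoff's inequality gives $\mathrm{pr}(N^*>M_j)\le\exp(-p\ell^2)$ for large $n$. A union bound over $\exp(Cp\ell)$ choices proves (i).

For (ii), again fix $(b,e,j,\nu)$. Replacing one observation and its sign changes each of $Z$ and $N^*$ by at most four. It changes neither unless the old or the new observation shares its cube with another. The Efron–Stein inequality therefore gives
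$$
\max\{\mathrm{var}(Z),\mathrm{var}(N^*)\}\le16E(N^*).
$$
Because (3) holds with probability greater than $\alpha$, Chebyshev's inequality implies first that $E(N^*)\le CM_j$, and then that
$$
E(Z)\prec\{p\min(n,n^22^{-jd})\}^{1/2}.
$$

Let $\lambda_I=E(N_I)$, and let $t_I$ be the mean sign of an observation in $I$. There are $K\prec2^{jd}$ cubes, and $\sum_I\lambda_I^{1/2}\le(nK)^{1/2}$. By Lemma A2 and the Cauchy–Schwarz inequality,
$$
\frac1n\sum_I\lambda_I|t_I|\le\frac Cn\bigl[\{K^{1/2}+(nK)^{1/4}\}\{E(Z)\}^{1/2}+E(Z)\bigr]\prec(p2^{jd})^{1/4}n^{-1/2}+(p/n)^{1/2}.
$$
Up to a negligible error, $R$ times the left side equals $\sum_I|E\{e^{\mathrm T}X\chi_{I\nu}(b^{\mathrm T}X)\}|$. Lemma A1 now gives $|E\{e^{\mathrm T}X\phi(b^{\mathrm T}X)\}|\prec\rho$ on the net, for all $\|\phi\|_s\le1$. Moving any $(b,e)$ to its nearest net point changes this expectation by $O(1/n)$. This proves (ii).

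For (iii), if the acceptance probability is at most $\alpha$, then $\hat r=1$ with probability at least $1-\alpha$. Otherwise (ii) and (2) give coverage tending uniformly to one. On $\mathcal S$, the radius bound is trivial if $(p/n)^{1/2}\ge1/\ell$. In the remaining case (2) gives $\hat\sigma\ge1/(2L)$ with probability tending to one, and (i) completes the proof. □

**Lemma A3.** *Let $\zeta,\zeta'$ be independent copies of a bounded random vector with mean $\mu$, and let $\theta=\{E(\zeta^{\mathrm T}\zeta')^2\}^{1/2}$. Let $G$ be the inner product of the means of two independent samples of size $\lfloor n/3\rfloor$. With probability $1-O(\ell^{-2})$,*
$$
\|\mu\|^2\prec|G|+\theta/n,\qquad|G|\prec\|\mu\|^2+\theta/n.
$$

*Proof of Lemma A3.* The Frobenius norm of $\mathrm{cov}(\zeta)$ is at most that of $E(\zeta\zeta^{\mathrm T})$, which equals $\theta$. Hence $E(G)=\|\mu\|^2$ and $\mathrm{var}(G)\le C(\|\mu\|^2\theta/n+\theta^2/n^2)$. Chebyshev's inequality gives $\bigl|G-\|\mu\|^2\bigr|\le\|\mu\|^2/2+C\ell^2\theta/n$ with the stated probability. □

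**Lemma A4.** *Let $s>1$. There are constants $q$ and $C$ with the following property. Suppose that Condition A1 holds, that $\sigma_d(\Lambda)\ge1/(3L)$, and that the first $q$ moments of $e^{\mathrm T}X$ are within $1/q$ of the standard normal moments for every unit vector $e$. Then, for every $b$,*
$$
\mathrm{dist}(b,\beta)\le C\{\|Q_b\Lambda\|+\Delta(b)\}.
$$

*Proof of Lemma A4.* Suppose $\delta=\|Q_b\beta\|>0$. A leading singular pair of $Q_b\beta$ gives unit vectors $e$ and $v$ with $b^{\mathrm T}e=0$ and $\beta^{\mathrm T}e=\delta v$. Put $B=Q_b\beta/\delta$, and let $f'$ be the Jacobian of $f$. Define
$$
F(x)=\frac{e^{\mathrm T}x}{\delta}\{f(\beta^{\mathrm T}x)-f(\beta^{\mathrm T}bb^{\mathrm T}x)\}=e^{\mathrm T}x\int_0^1f'(\beta^{\mathrm T}bb^{\mathrm T}x+t\delta B^{\mathrm T}x)B^{\mathrm T}x\,\mathrm dt .
$$
Consider all such functions $F$, together with the functions $\tilde e^{\mathrm T}x\,f(\beta^{\mathrm T}x)$ for unit vectors $\tilde e$. Each depends on at most $2d$ orthonormal coordinates of $x$. In those coordinates the family has a common quadratic envelope and, because $s>1$, is equicontinuous on bounded sets.

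For sufficiently large $q$, the expectation of every member is within $1/(12L)$ of its standard normal value. Indeed, a sequence of counterexamples with $q\to\infty$ would give laws in a fixed dimension that converge weakly to the standard normal law, by the method of moments and the Cramér–Wold device. Their fourth moments are bounded. The Arzelà–Ascoli theorem then makes the convergence of expectations uniform over the family, a contradiction.

Under normal covariates, $E\{Xf(\beta^{\mathrm T}X)^{\mathrm T}\}=\beta\Gamma$ for a $d\times k$ matrix $\Gamma$. By the preceding paragraph $\|\Lambda-\beta\Gamma\|\le1/(12L)$, so $\sigma_d(\Gamma)\ge1/(4L)$. The normal expectation of $F$ is $\Gamma^{\mathrm T}v$. Thus $\|EF(X)\|\ge1/(6L)$ under the actual law. On the other hand, the definition of $F$ gives
$$
\delta\|EF(X)\|\le\|Q_b\Lambda\|+C\Delta(b),
$$
because $u\mapsto f(\beta^{\mathrm T}bu)$ has Hölder norm at most $C$. □

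*Proof of Theorem 3.* Take $c_0=1/(4q)$. By Chebyshev's inequality, all sample moments in the crude check are within $1/(2qp^q)$ of their means, except with probability $O(p^{3q}/n)=o(1)$. Also $\|\hat\Lambda-\Lambda\|\le\ell(p/n)^{1/2}=o(1)$ with probability tending to one. On these events, passing the crude check implies the hypotheses of Lemma A4, and the check passes under every law in $\mathcal N$.

Condition on the first part of the sample, and let $\mu_j,\theta_j$ be the quantities in Lemma A3 for $\zeta_j$. We apply that lemma both to $\zeta_j$ and to $\zeta_j\otimes\zeta_j$. The latter has a mean of norm $\theta_j$. Since $\|\zeta_j\|^2\prec p$, its own value of $\theta$ is $\prec p\theta_j$. With probability tending to one we obtain, for all $j$,
$$
\theta_j\prec G_{j2}^{1/2}+p/n,\qquad G_{j2}^{1/2}\prec\theta_j+p/n,
$$
and therefore
$$
\|\mu_j\|^2\prec|G_{j1}|+G_{j2}^{1/2}/n+p/n^2\prec\|\mu_j\|^2+\theta_j/n+p/n^2. \tag{A3}
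$$
The first inequality, (A1) and the Cauchy–Schwarz inequality give $\Delta(\hat\beta)\prec\hat\Delta$. Lemma A4 then proves honesty for sufficiently large $\kappa$.

Under $\mathcal N$, symmetry gives $\mu_j=0$. Independence of $Q_{\hat\beta}X$ and $\hat\beta^{\mathrm T}X$ gives $\theta_j^2\le Cp2^{-jd}$. Since $p2^{jd}\le n^2$, the second inequality in (A3) and (A2) yield $\hat\Delta\prec\rho$. As $\Lambda$ has rank $d$, we also have $\|Q_{\hat\beta}\hat\Lambda\|\le\|\hat\Lambda-\Lambda\|$. Hence $\hat r\prec\rho$.

The computation needs one singular value decomposition, $O(p^q)$ sample moments, and $O(n^2p)$ operations at each of $O(\ell)$ levels. □

### *A family of alternatives*

Theorems 2 and 4 use one construction. Fix $\beta_0$ and put $U=\beta_0^{\mathrm T}X$. Let $\iota_1,\ldots,\iota_d$ be the first $d$ coordinate vectors of $\mathbb R^k$. Under $P_0=P_0(\beta_0)$, let $X$ be standard normal and
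$$
\mathrm{pr}(Y=\pm\iota_i\mid X)=\{1\pm\sin(U_i)/2\}/(2d)\qquad(i=1,\ldots,d). \tag{A4}
$$
Here $\sigma_d(\Lambda)=\exp(-1/2)/(2d)$, so $P_0\in\mathcal N$ for $L\ge L_0$. We write $E_0$ for expectation under $P_0$.

Let $a$ and $\tau$ tend to zero polynomially in $n$, and put $\delta=a\tau$. For a unit vector $e$ orthogonal to $\beta_0$, define
$$
W=e^{\mathrm T}X,\qquad T=(U_1+\delta W,U_2,\ldots,U_d)^{\mathrm T},\qquad A=\{\sin U_1-\exp(\delta^2/2)\sin T_1\}/\tau .
$$
Direct calculation gives
$$
E_0(A\mid U)=0,\qquad|A|\le Ca(1+|W|),\qquad|\partial^rA/\partial W^r|\le Ca\delta^{r-1}\quad(r\ge1). \tag{A5}
$$
Let $\beta_e$ be an orthonormal basis of the directions defining $T$. Then $\mathrm{dist}(\beta_e,\beta_0)\ge\delta/2$.

We will choose uniformly bounded functions $\xi=\xi(T)$ and $\xi^*=\xi^*(U,W)$ such that $\|\tau\xi\|_s\le C(s,d)$ and $E_0(A\xi^*)$ is negligible. Under $P_{e,\xi}$, let $X$ have density proportional to $1+A\xi^*1(|W|\le R)$ with respect to the standard normal law. Let $Y$ follow (A4) with $\sin U_1$ replaced by
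$$
\exp(\delta^2/2)\sin T_1+\tau\xi(T)=\sin U_1+\tau(\xi-A).
$$
Then $Y$ is independent of $X$ given $\beta_e^{\mathrm T}X$, and the density ratio of $X$ tends uniformly to one. For large $n$ and $L\ge L_0$, this law with index $\beta_e$ belongs to $\mathcal P$.

Put $S=Y_1/(2+Y_1\sin U_1)$, where $Y_1$ is the first coordinate of $Y$. Then $|S|\le1$ and $E_0(S\mid X)=0$. On $\{|W|\le R\}$, the unnormalized likelihood ratio with respect to $P_0$ is $(1+A\xi^*)\{1+\tau(\xi-A)S\}=1+D$, where
$$
D=A\xi^*+\tau S\{\xi+A(\xi\xi^*-1)-A^2\xi^*\}. \tag{A6}
$$
With $\tilde D=D1(|W|\le R)$, the measures $P_{e,\xi}$ and $(1+\tilde D)P_0$ differ negligibly in total variation.

Suppose that an honest ball attains radius $\delta/5$ at $P_0$. On the event
$$
\mathcal E=\{\mathrm{dist}(\hat\beta,\beta_0)\le\hat r\le\delta/5\}
$$
the ball excludes every $\beta_e$. Consequently
$$
P_0^n(\mathcal E)\ge1-2\alpha>\alpha\ge P_{e,\xi}^n(\mathcal E). \tag{A7}
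$$

*Proof of Theorem 2.* We treat the two terms of $\rho_*$ separately, passing to a subsequence on which one of them dominates. Since $\varepsilon$ is arbitrary, we may take it small and lose fixed multiples of it in the exponents.

For the first term, replace the first column $\beta_{01}$ of $\beta_0$ by the unit vector proportional to $\beta_{01}+v$, where $\beta_0^{\mathrm T}v=0$ and $\|v\|\le(p/n)^{1/2}$. The resulting laws (A4) have $n$-sample Kullback–Leibler divergence at most $Cp$ from $P_0$. The subspaces for $v$ and $v'$ are at distance at least $c\|v-v'\|$. There are at least $n^{\varepsilon(p-d)}$ such vectors with mutual distances at least $n^{-\varepsilon}(p/n)^{1/2}$. By Fano's inequality, the average probability of identifying the correct one tends to zero. An honest ball of radius $n^{-2\varepsilon}(p/n)^{1/2}$ would identify it with probability at least $1-2\alpha$, which is impossible.

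For the second term, we make $(e,\xi,\xi^*)$ random. Given $e$, we will arrange that $E(\xi)=E(\xi^*)=0$ and $E(\xi\xi^*)=1$ at each point with $|W|\le R$. By (A6), $\tilde D$ then has prior mean zero at every point. Let a prime denote an independent draw from the prior. The mixture of the products $\prod_{i=1}^n\{1+\tilde D(X_i,Y_i)\}$ has $P_0^n$-mean $1+o(1)$ and second moment at most $\{1+o(1)\}\Xi$, where
$$
\Xi=E\exp\{nE_0(\tilde D\tilde D')\}.
$$
It suffices to show that $\Xi\le1+o(1)$. The mixture of the $P_{e,\xi}^n$ then approaches $P_0^n$ in total variation, contradicting (A7).

We use the following bound. Let $V_z$, $z\in\mathbb Z^d$, be centred variables with $|V_z|\le v_z$ and $\sum_zv_z<\infty$. Suppose that they are functions of an independent family $(\vartheta_z)$, and that $V_z$ involves only indices within a fixed distance of $z$. Split the lattice into boundedly many classes, within each of which the $V_z$ are independent. Hölder's inequality and Hoeffding's lemma give
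$$
E\exp\Bigl(n\sum_zV_z\Bigr)\le\exp\Bigl(Cn^2\sum_zv_z^2\Bigr). \tag{A8}
$$
Below, cell $z$ means $h(z+[0,1)^d)$.

*Case $s\ge1$.* Take
$$
h^d=\min\{p/n^2,\ n^{-2d/(4s+d)}\},\qquad a=n^{-\varepsilon},\qquad\tau=n^{-\varepsilon}h^s .
$$
Let $e$ be uniform on the unit sphere orthogonal to $\beta_0$, and let the $\vartheta_z$ be independent fair signs. Choose a smooth compactly supported function $\psi$ equal to one on $[-1,2]^d$. Put $\xi(T)=\sum_z\vartheta_z\psi(T/h-z)$, and put $\xi^*=\vartheta_z$ when $U$ is in cell $z$.

Since $s\ge1$, we have $\delta R\le h$ for large $n$. Hence $E(\xi\xi^*)=1$ on $\{|W|\le R\}$. Also $E_0(A\xi^*)=0$ by (A5), and $\|\tau\xi\|_s\le C$.

Let $V_z$ be the contribution to $E_0(\tilde D\tilde D')$ from the event that $U$ is in cell $z$, and let $\pi_z$ be the probability of that event. Expanding in Hermite polynomials and using (A5) gives
$$
|E_0(AA'\mid U)|\le Ca^2|e^{\mathrm T}e'| .
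$$
Truncation changes this bound negligibly. The second term of (A6) is $O(\tau)$ on $\{|W|\le R\}$ and is orthogonal to functions of $X$. Thus $|V_z|\le C\pi_z(a^2|e^{\mathrm T}e'|+\tau^2)$.

We have $\sum_z\pi_z^2\le h^d$. Applying (A8) conditionally on $e$ and the primed draw gives
$$
\Xi\le E\exp[Cn^2h^d\{a^4(e^{\mathrm T}e')^2+\tau^4\}]\le E\exp[Cn^{-4\varepsilon}\{p(e^{\mathrm T}e')^2+1\}]\to1 .
$$
The convergence holds because the moments of $(p-d)(e^{\mathrm T}e')^2$ are bounded by those of a $\chi_1^2$ variable. Here $\delta=n^{-2\varepsilon}h^s$, as required.

*Case $s<1$.* Take
$$
h^d=p/n^2,\qquad\omega=n^\varepsilon/h,\qquad a=n^{-\varepsilon},\qquad\tau=\omega^{-s}.
$$
Then $\delta\ge n^{-2\varepsilon}h^s$. Since $h\le n^{-1/d}$, we also have $\omega\delta\ge n^\varepsilon$ for small $\varepsilon$. Let $e$ be uniform on a set $\mathcal V$ of at least $c\exp(cp)$ unit vectors orthogonal to $\beta_0$, whose pairwise inner products are at most $1/2$ in absolute value.

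Choose a smooth function $\psi$ supported in $(-1,1)^d$ with $\sum_z\psi(\cdot-z)^2=1$. Number the parity classes of $\mathbb Z^d$ by $\gamma(z)\in\{1,\ldots,2^d\}$. With independent uniform phases $\vartheta_z$, put
$$
\xi=\xi^*=2^{1/2}\sum_z\psi(T/h-z)\cos\{\gamma(z)\omega T_1+\vartheta_z\}.
$$
Then $E(\xi)=0$, $E(\xi^2)=1$ and $\|\tau\xi\|_s\le C$.

Overlapping bumps have different values of $\gamma$, so every term of $\xi$ and of $\xi^2-1$ oscillates. Precisely, for fixed $(U,Y)$, both $A\xi$ and $D$ have the form
$$
\sum_{0<|j|\le2^{d+1}}D_j(W)\exp(\mathrm ij\omega\delta W),\qquad|D_j^{(r)}(W)|\le C_r(1+|W|)^2(1+\delta/h)^r .
$$
We have $(1+\delta/h)/(\omega\delta)\le2n^{-\varepsilon}$. Repeated integration by parts therefore shows that their integrals are negligible against every normal density with mean in $[-R/2,R/2]$ and variance in $[3/4,1]$. The same is true after truncation at $|W|=R$.

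In particular, $E_0(A\xi^*)$ is negligible. If $e\ne e'$, the conditional law of $W'$ given $(U,W,Y)$ is such a normal law whenever $|W|\le R$. Hence $E_0(\tilde D\tilde D')$ is negligible.

If $e=e'$, split $E_0(\tilde D\tilde D')$ according to the cell containing $T$. Since $|\tilde D|\le C(aR+\tau)=o(1)$, inequality (A8) bounds the exponential moment by $\exp\{o(n^2h^d)\}=\exp\{o(p)\}$. Therefore
$$
\Xi\le1+o(1)+[\exp\{o(p)\}-1]/|\mathcal V|=1+o(1),
$$
which completes the proof. □

*Proof of Theorem 4.* Suppose that such a ball exists. We use it to solve the problem in Condition A3. Given $m$, put
$$
a=m^{-2},\qquad\omega=m^{5/(1-s)},\qquad\tau=\omega^{-s},
$$
so that $\omega\delta=m^3$. Let $n=m^t$, where the fixed integer $t$ is large enough that $m\le p-d$ and $n^{-\varepsilon}\le\delta/5$ for large $m$. Let $\beta_0$ consist of the first $d$ coordinate vectors, and place the hidden vector $e$ in the next $m$ coordinates.

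Take $\xi=\xi^*=2^{1/2}\cos(\omega T_1)$. Then $\|\tau\xi\|_s\le C$. All frequencies of $A\xi$ in $W$ have absolute value at least $m^3-\delta$, so $E_0(A\xi)$ is negligible. Formula (A6) becomes
$$
D=\mathrm{Re}\sum_{j=1}^2D_j(W)\exp(\mathrm ijm^3W),
$$
where
$$
D_1=2^{1/2}\exp(\mathrm i\omega U_1)\{A+\tau S(1-A^2)\},\qquad D_2=\exp(2\mathrm i\omega U_1)\tau SA .
$$
By (A5), for each fixed $r\ge0$ we have $m^r|D_j^{(r)}(W)|=o(1)$, uniformly in $(U,Y)$ and $|W|\le R$.

We first approximate $D$ using frequencies that can be produced from the input. Put $g=2t+1$. For $j=1,2$ and $r=0,\ldots,g-1$, let
$$
N_{jr}=j^2m^4+r,\qquad\lambda_{jr}=mN_{jr}^{1/2}.
$$
Choose coefficients $c_{jr}=c_{jr}(U,Y)$ so that $\sum_rc_{jr}\exp\{\mathrm i(\lambda_{jr}-jm^3)W\}$ and $D_j(W)$ have the same derivatives of orders $0,\ldots,g-1$ at $W=0$. After multiplication by powers of $m$, this is a Vandermonde system with nodes
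$$
m(\lambda_{jr}-jm^3)\to r/(2j).
$$
Its inverse is bounded and its right side is $o(1)$. Thus $c_{jr}=o(1)$ uniformly, and these coefficients can be computed without knowing $e$. By Taylor's theorem, on $\{|W|\le R\}$,
$$
D-\mathrm{Re}\sum_{j,r}c_{jr}\exp(\mathrm i\lambda_{jr}W)=O\{(R/m)^g\}=O(n^{-2}). \tag{A9}
$$

Now perform the following trial. Choose $(j,r)$ uniformly, take $N=N_{jr}$ fresh input pairs, and form
$$
x=N^{-1/2}\sum_{i=1}^Nx_i,\qquad z=\sum_{i=1}^Nz_i\pmod{2\pi}.
$$
Independently draw $(U,Y)$ from $P_0$. Form $X$ from $U$, $x$ and $p-d-m$ further standard normal coordinates. Retain $(X,Y)$ with probability
$$
\frac12+g\exp\{N/(2m^6)\}\,\mathrm{Re}\{c_{jr}(U,Y)\exp(\mathrm iz)\}.
$$
This probability is $1/2+o(1)$ uniformly, so $4n$ trials produce at least $n$ observations with probability tending to one.

In the null case, $z$ is uniform and independent of $(X,Y,j,r)$. The retained observations therefore have exactly the law $P_0$.

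In the planted case, $z=\lambda_{jr}W+N^{1/2}m^{-3}\eta$ modulo $2\pi$, where $\eta$ is an independent standard normal variable. The retention probability given $(X,Y)$ is then
$$
\frac12\Bigl\{1+\mathrm{Re}\sum_{j,r}c_{jr}\exp(\mathrm i\lambda_{jr}W)\Bigr\}.
$$
By (A9), the law of $n$ retained observations is within $O(1/n)$ of $P_{e,\xi}^n$ in total variation, uniformly in $e$.

Finally, compute the confidence ball from these observations and check whether $\mathcal E$ occurs. The whole procedure takes time polynomial in $m$. By (A7), it distinguishes the two cases with advantage at least $1-3\alpha-o(1)$, contradicting Condition A3. □
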